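# Weighted Empirical Risk Minimization: The Sample Complexity of Bias Correction from Known Margins

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study learning from $n$ observations drawn from a distribution $P'$ other than the test distribution $P$, when all that is known about $P$ is a list of $D$ population averages, such as the margins of a few categorical variables. The importance function $dP/dP'$ is assumed to be bounded and log-linear in the corresponding features, which is the model behind raking and entropy balancing. Nothing else is assumed about $P'$. We show that the difficulty of the problem is governed by one number $\kappa$, the largest Lebesgue constant for interpolation by the features. For a class of VC dimension $V$, the minimax excess risk lies between $\min\{1,\sqrt{V/n}+\kappa/n\}$ and $\sqrt{V/n}+\kappa D/n$, up to constants. Weighted empirical risk minimization with tuning-free raking weights attains the upper bound. For variables with $K$ categories, $O(K)$ observations suffice when one margin is known. With two margins, $K^2$ observations are necessary and sufficient, up to a factor $\log K$. With three margins the sample complexity is $2^{\Theta(K)}$, even if every category is frequent and the importance function lies between $1/2$ and $2$.

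**Keywords:** Statistical Learning Theory, Sample Selection Bias, Raking, Minimax Rates.

## 1 Introduction

In predictive learning, one chooses a parameter $\theta\in\Theta$ so as to make the risk

$$\mathcal R_P(\theta)=\mathbb E_P[\ell(\theta,Z)]$$

small, where $\ell$ is a loss function and $P$ is the distribution of future data. Empirical Risk Minimization (ERM) replaces this expectation by a sample average. When the sample $Z'_1,\dots,Z'_n$ comes from another distribution $P'$, the average has to be weighted:

$$\widetilde{\mathcal R}_{w,n}(\theta)=\frac1n\sum_{i=1}^n w_i\,\ell(\theta,Z_i').\tag{1}$$

The ideal weights are the values of the importance function $\Phi=dP/dP'$, which is unknown. Vogel, Achab, Clémençon and Tillier (2020) proposed to estimate it from the training sample and a few known characteristics of $P$, with no sample from $P$. They proved root-$n$ bounds in several cases, notably when $\Phi$ depends on a single stratum variable whose test distribution is known.

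In applications, selection usually depends on several variables, such as age, region and education. A census or a published study often gives the distribution of each variable but not their joint table. The standard remedy is *raking* (Deming and Stephan, 1940), which looks for weights of product form that reproduce every known margin. We ask how many biased observations are needed in this situation, by raking or by any other method.

**Learning from aggregate information.** We treat arbitrary known averages of finitely-valued features, assuming only that $\Phi$ is bounded and log-linear in them. The sample complexity turns out to be determined, up to the number $D$ of features, by an algebraic constant $\kappa$ defined in section 2. With the VC dimension, the bound on $\Phi$ and a small target accuracy held fixed, the results for margins are as follows.

| Known about $P$ | $\kappa$ | Sample complexity |
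|---|---|---|
| one margin, $K$ categories | $1$ | $O(K)$ |
| two margins | $2K-1$ | between $cK^2/\log K$ and $CK^2$ |
| three margins | $2^{\Theta(K)}$ | between $c\,2^K$ and $C\,6^K$ |
| $m$ binary margins | $m^{(1/2+o(1))m}$ | $m^{(1/2+o(1))m}$ |

In each row $P$ is identified by $P'$ and the margins, and the selection model has only $O(K)$ or $O(m)$ parameters. In the last two rows, the required sample size nevertheless far exceeds the number of cells in the joint table.

Section 2 presents the model, the weights and the linearization inequality on which the upper bound rests. Section 3 states the main results and section 4 concludes. Proofs are in the Appendix.

## 2 Importance Sampling - Weights Calibrated on Aggregate Information

We write $\mu f=\int f\,d\mu$ and $x_\pm=\max(\pm x,0)$. The letters $c,C$ denote positive universal constants that may change from line to line. The loss takes values in $[0,1]$, and $\mathcal F=\{\ell(\theta,\cdot):\theta\in\Theta\}$ is a pointwise measurable VC-subgraph class of dimension $V\ge1$.

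Each observation $Z$ includes a *cell* $S$, taking values in a known finite set $\mathcal S$. Let $\mathcal L$ be a $D$-dimensional space of real functions on $\mathcal S$ that contains the constants, with the norm $\|h\|_\infty=\max_{s\in\mathcal S}|h(s)|$. The learner knows $Ph$ for every $h\in\mathcal L$ and observes $n$ independent draws from $P'$. The model $\mathcal P(\mathcal L,B)$ consists of all pairs $(P,P')$ such that, $P'$-almost surely,

$$\Phi(Z)=\frac{dP}{dP'}(Z)=e^{\lambda^*(S)}\le B\qquad\text{for some }\lambda^*\in\mathcal L.\tag{2}$$

Cells may be rare or empty, and the learner does not know which ones are. The test distribution is identified. Indeed, if $e^{\lambda_1}P'$ and $e^{\lambda_2}P'$ have the same averages, then $P'[(e^{\lambda_1}-e^{\lambda_2})(\lambda_1-\lambda_2)]=0$, so the two measures coincide.

**Known margins.** Our main example is $\mathcal S=\{1,\dots,K\}^m$ with the space $\mathcal L_{m,K}$ of additive functions $h_1(s_1)+\dots+h_m(s_m)$, so that $D=m(K-1)+1$. The learner knows the $m$ margins of $P$, and $\Phi$ is a product of one factor per variable. The stratum shift model of Vogel et al. (2020) corresponds to $m=1$.

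**Raking weights.** Let $W_n=\{w\in\mathbb R_+^n:\sum_iw_i=n\}$ and $\widehat P_w=n^{-1}\sum_iw_i\delta_{Z_i'}$. The *imbalance* of $w$ is the observable quantity

$$\iota(w)=\max\{|\widehat P_wh-Ph|:\ h\in\mathcal L,\ \|h\|_\infty\le1\}.$$

For $\mathcal L_{m,K}$ it is the largest $\ell_1$ error among the $m$ weighted margins. Zero imbalance may be infeasible, so we use

$$\widehat w=\arg\min\Big\{\sum_iw_i\log w_i:\ w\in W_n,\ \iota(w)\le\tau\Big\},\qquad \tau=\min_{w\in W_n}\iota(w)+\frac1n .\tag{3}$$

This convex program has finitely many linear constraints and a strictly positive feasible point. Its solution is therefore positive. By the Lagrange conditions it is *log-linear*, meaning that $\widehat w_i=e^{\lambda(S'_i)}$ for some $\lambda\in\mathcal L$.

**The amplification constant.** Call a set $I$ of $D$ cells a *basis* if the restriction map $\mathcal L\to\mathbb R^I$ is bijective. Define

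$$\kappa=\max_{I\text{ basis}}\ \max\{\|h\|_\infty:\ h\in\mathcal L,\ |h|\le1\text{ on }I\}\ \ge 1.$$

For each basis $I$ and cell $e$, there is a unique $a\in\mathbb R^I$ such that

$$h(e)=\sum_{s\in I}a_sh(s)\quad\text{for all }h\in\mathcal L,\tag{4}$$

and $\kappa$ is the largest value of $\|a\|_1$. Thus a mass $t$ in one cell can have the same effect on the known averages as a perturbation of size $\kappa t$ elsewhere. The same constant bounds all weighted least squares fits.

**Lemma 1.** *For every finite measure $\mu$ and every measurable $f$ with $|f|\le1$, there is $v_\mu(f)\in\mathcal L$ such that $\|v_\mu(f)\|_\infty\le\kappa$ and $\mu[(f-v_\mu(f))h]=0$ for all $h\in\mathcal L$.*

The next lemma is our main tool. It shows that an exponential tilt which changes the averages only slightly has little effect on any least squares residual. The tilt itself may be arbitrarily large.

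**Lemma 2.** *Let $Q$ be a finitely supported finite measure, $u\in\mathcal L$ and $\widehat P=e^uQ$. Suppose that*

$$|(\widehat P-Q)h|\le\sqrt{\alpha\,Qh^2}+\alpha\|h\|_\infty\qquad\text{for all }h\in\mathcal L .$$

*Then $|(\widehat P-Q)(f-v_Q(f))|\le5\kappa\alpha$ for every $f$ with $|f|\le1$.*

**Related work.** For fixed $D$, calibrated estimators are asymptotically equivalent to regression estimators (Deville and Särndal, 1992). Lemma 2 is a finite-sample form of this equivalence. Weights like (3) appear in entropy balancing (Hainmueller, 2012; Zhao and Percival, 2017) and its relaxations (Dudík et al., 2007; Wang and Zubizarreta, 2020). Closest to our question, Bertail et al. (2021) analyze weighted ERM with a parametric importance function fitted to known moments. The guarantees in these works are asymptotic, or depend on the size of the coefficients or on regularity of the underlying distribution. Liu et al. (2024) give finite-sample bounds for raking an unbiased sample to two margins. Minimax results for a single grouping variable appear in Ma et al. (2022) and Harding et al. (2026). We know of no earlier minimax analysis of (2) with several margins.

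The constant $\kappa$ is a variant of the circuit imbalance of linear programming (Ekbatani et al., 2022). Lemma 1 is essentially due to Stewart (1989), Todd (1990) and Ben-Tal and Teboulle (1990). The ill-conditioning of three-way tables is known in optimization (De Loera and Onn, 2006; Franks and Reichenbach, 2021), and Straszak and Vishnoi (2019) study the sensitivity of maximum entropy distributions to their moments. Our proof of Lemma 2 uses the asymmetric least squares criterion of Newey and Powell (1987). The Chebyshev prior in the proof of Theorem 3 follows Wu and Yang (2019) and Ma et al. (2022).

## 3 Weighted Empirical Risk Minimization - Minimax Guarantees

### 3.1 Learning from Arbitrary Aggregate Information

**Theorem 1.** *Let $(P,P')\in\mathcal P(\mathcal L,B)$ and $\delta\in(0,1/2)$. Set*

$$\rho=\sqrt{\frac{B(V+\log(1/\delta))}{n}},\qquad\eta=\frac{B(D+\log(1/\delta))}{n}.$$

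*With probability at least $1-\delta$, both of the following hold.*

*(i) The weights (3) satisfy $\iota(\widehat w)\le C\eta$.*

*(ii) Every log-linear $w\in W_n$ satisfies*

$$\sup_{\theta\in\Theta}|\widetilde{\mathcal R}_{w,n}(\theta)-\mathcal R_P(\theta)|\le C\big(\rho+\kappa\eta+\kappa\,\iota(w)\big).$$

*On this event, any minimizer of $\widetilde{\mathcal R}_{\widehat w,n}$ has excess risk at most $C(\rho+\kappa\eta)$.*

The term $\rho$ is the usual bound when $\Phi$ is known. Estimating the weights adds a term of order $B\kappa D/n$, which involves no smallest cell probability, no eigenvalue and no norm of $\lambda^*$. The procedure uses none of $B$, $\kappa$ and $\delta$. Part (ii) also covers ordinary raking, stopped at any iteration. For one margin, $\kappa=1$ and the rate is $\sqrt{BV/n}+BK/n$, with no lower bound on the stratum probabilities.

To state lower bounds, consider binary classification with $Z=(X,Y,S)$, $Y\in\{-1,+1\}$ and the $0$-$1$ loss. Classifiers are functions of $X$. For a class $\mathcal G$ of VC dimension $V\ge1$, let

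$$\mathfrak M_n(\mathcal L,B)=\inf_{\widehat g}\ \sup_{(P,P')\in\mathcal P(\mathcal L,B)}\mathbb E\Big[\mathcal R_P(\widehat g)-\inf_{g\in\mathcal G}\mathcal R_P(g)\Big].$$

The infimum is over all rules based on the sample and the exact averages $(Ph)_{h\in\mathcal L}$. They may be randomized and need not take values in $\mathcal G$.

**Theorem 2.** *For every $\mathcal L$, every $\mathcal G$, every $B\ge2$ and every $n\ge1$,*

$$c\min\Big\{1,\sqrt{\frac Vn}+\frac\kappa n\Big\}\le\mathfrak M_n(\mathcal L,B)\le C\Big(\sqrt{\frac{BV}n}+\frac{B\kappa D}n\Big).$$

*The lower bound holds even if $1/2\le\Phi\le2$.*

For fixed $V$ and $B$, a family of feature spaces therefore allows learning from polynomially many observations in $D$ if and only if $\kappa$ is polynomial in $D$.

**Remark 1.** If $\mathcal L$ is spanned by the rows of a totally unimodular matrix, Cramer's rule in (4) gives $\kappa\le D$. In contrast, suppose that only the mean of a score in $\{0,\dots,K\}$ is known. Then $D=2$ and $\kappa=2K-1$, so for fixed $B$ the minimax rate is $\min\{1,\sqrt{V/n}+K/n\}$ up to constants. Letting $K\to\infty$ shows that the mean of a continuous variable gives no uniform guarantee.

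### 3.2 Learning from Two Known Margins

View a cell of a $K\times K$ table as an edge joining a row to a column. The bases of $\mathcal L_{2,K}$ are the spanning trees of the complete bipartite graph, and (4) is an alternating sum along a path of the tree. Hence $\kappa=D=2K-1$. In this case both factors of the product $\kappa D$ are needed.

**Theorem 3.** *For all $K\ge2$, $B\ge2$ and $n\ge1$,*

$$c\min\Big\{1,\sqrt{\frac{BV}n}+\frac{BK^2}{n\log K}\Big\}\le\mathfrak M_n(\mathcal L_{2,K},B)\le C\Big(\sqrt{\frac{BV}n}+\frac{BK^2}n\Big).$$

Weighted ERM with the weights (3) is thus minimax optimal in $n$, $V$, $B$ and $K$ simultaneously, up to a factor $\log K$ in the second term.

In the hard instances, about $K$ rare cells leave an amount of test mass of order $K/(n\log K)$ undetermined between two columns. The known margins force this uncertainty onto each of about $K$ frequent cells, which form a path between the two columns. Along the path, selection depends only on the difference between the row and column indices.

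### 3.3 Learning from Three or More Known Margins

**Theorem 4.** *(i) For all $K\ge2$, $B\ge2$ and $n\ge1$,*

$$c\min\Big\{1,\sqrt{\frac{BV}n}+\frac{B\,2^K}{n}\Big\}\le\mathfrak M_n(\mathcal L_{3,K},B)\le C\Big(\sqrt{\frac{BV}n}+\frac{B\,6^K}n\Big).$$

*The lower bound $c\min\{1,2^K/n\}$ holds even if $1/2\le\Phi\le2$ and every category of every variable has probability at least $1/(12K)$ under both $P$ and $P'$.*

*(ii) For $\mathcal L_{m,2}$, we have $\kappa=m^{(1/2+o(1))m}$ as $m\to\infty$. For fixed $V$, $B\ge2$ and small enough $\varepsilon>0$, the least $n$ with $\mathfrak M_n(\mathcal L_{m,2},B)\le\varepsilon$ is $m^{(1/2+o(1))m}$.*

Bounded weights and well-represented categories, which suffice for one stratum variable, thus give no polynomial guarantee for three. The next result delimits the obstruction by giving two additional assumptions that remove it. Its proof adapts standard arguments of Yatracos (1985) and Dudík et al. (2007).

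**Proposition 1.** *Let $(P,P')\in\mathcal P(\mathcal L,B)$.*

*(i) Given also $n$ independent draws of $S$ under $P$, one can compute positive weights $w$ such that*

$$\mathbb E\sup_\theta|\widetilde{\mathcal R}_{w,n}(\theta)-\mathcal R_P(\theta)|\le C\sqrt{B(V+D)/n}.$$

*(ii) Suppose that $|\lambda^*|\le\Lambda$ on all cells, including empty ones. Take $\tau=C_0\eta$ in (3), with $C_0$ a large universal constant. With probability at least $1-\delta$, the program is feasible and*

$$\sup_\theta|\widetilde{\mathcal R}_{\widehat w,n}(\theta)-\mathcal R_P(\theta)|\le C\big(\rho+\sqrt{(1+\Lambda)\eta}\big).$$

With three variables, $O(K)$ unlabeled records from the test population therefore reduce the sample complexity from $2^{\Theta(K)}$ to $O(K)$. This happens although the margins, which identify $P$, were already known exactly.

## 4 Conclusion

The cost of correcting a bounded log-linear selection bias from population averages is determined by the constant $\kappa$, up to the number of averages. Weighted ERM with raking weights achieves this cost without tuning. The cost is at most linear in the number of categories for one margin, quadratic up to a logarithm for two, and exponential for three. These are worst-case statements, and the hard instances are sparse tables with unknown support. We leave open the factor $D$ in Theorem 2 for general feature spaces, the factor $\log K$ in Theorem 3, and the base of the exponential in Theorem 4(i).

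## References

Alon, N. and Vũ, V. H. (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A*, 79.

Anthony, M. and Bartlett, P. (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Ben-Tal, A. and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.*, 139.

Bertail, P., Clémençon, S., Guyonvarch, Y. and Noiry, N. (2021). Learning from biased data: a semi-parametric approach. *ICML*.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

De Loera, J. and Onn, S. (2006). All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.*, 17.

Deming, W. E. and Stephan, F. F. (1940). On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. *Ann. Math. Statist.*, 11.

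Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *J. Amer. Statist. Assoc.*, 87.

Dirksen, S. (2015). Tail bounds via generic chaining. *Electron. J. Probab.*, 20.

Dudík, M., Phillips, S. and Schapire, R. (2007). Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *J. Mach. Learn. Res.*, 8.

Ekbatani, F., Natura, B. and Végh, L. (2022). Circuit imbalance measures and linear programming. *Surveys in Combinatorics 2022*.

Franks, C. and Reichenbach, P. (2021). Barriers for recent methods in geodesic optimization. *Computational Complexity Conference*.

Hainmueller, J. (2012). Entropy balancing for causal effects. *Political Analysis*, 20.

Harding, M. O., Singh, V. and Kandasamy, K. (2026). Learning from biased and costly data sources: minimax-optimal data collection under a budget. arXiv:2602.17894.

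Liu, L., Mehta, R., Pal, S. and Harchaoui, Z. (2024). The benefits of balance: from information projections to variance reduction. *NeurIPS*.

Ma, C., Zhu, B., Jiao, J. and Wainwright, M. (2022). Minimax off-policy evaluation for multi-armed bandits. *IEEE Trans. Inform. Theory*, 68.

Newey, W. and Powell, J. (1987). Asymmetric least squares estimation and testing. *Econometrica*, 55.

Stewart, G. W. (1989). On scaled projections and pseudoinverses. *Linear Algebra Appl.*, 112.

Straszak, D. and Vishnoi, N. (2019). Maximum entropy distributions: bit complexity and stability. *COLT*.

Todd, M. J. (1990). A Dantzig-Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Oper. Res.*, 38.

van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vogel, R., Achab, M., Clémençon, S. and Tillier, C. (2020). Weighted empirical risk minimization: sample selection bias correction based on importance sampling. arXiv:2002.05145.

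Wang, Y. and Zubizarreta, J. (2020). Minimal dispersion approximately balancing weights: asymptotic properties and practical considerations. *Biometrika*, 107.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 47.

Yatracos, Y. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 13.

Zhao, Q. and Percival, D. (2017). Entropy balancing is doubly robust. *J. Causal Inference*, 5.

## Appendix - Technical Proofs

### Proof of Lemma 1

Replace $f$ by its conditional mean given $S$, set to zero on null cells. We may then regard $\mu$ as a measure on $\mathcal S$.

Suppose first that $\mu$ charges every cell. Let $v$ be the least squares fit and $r=f-v$. Consider the polyhedron of all $v'\in\mathcal L$ such that $(f-v')r\ge0$ everywhere and $v'=f$ wherever $r=0$. It contains $v$.

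A recession direction $h$ satisfies $hr\le0$ and vanishes wherever $r=0$. Since $\mu[hr]=0$, this forces $h=0$, so the polyhedron is bounded. Each vertex agrees with $f$ on a basis and hence has norm at most $\kappa$. By convexity, so does $v$.

For general $\mu$, add $\epsilon$ times the counting measure and take a limit point of the fits as $\epsilon\to0$. ∎

### Proof of Lemma 2

Let $v_0\in\mathcal L$ minimize the convex, continuously differentiable criterion

$$\widehat P[(f-v)_+^2]+Q[(f-v)_-^2].$$

A minimizer exists because the criterion is coercive in the values of $v$ on the common support of $Q$ and $\widehat P$.

Let $\mu$ equal $\widehat P$ on $\{f>v_0\}$ and $Q$ elsewhere. The first-order condition says that $v_0$ is a least squares fit of $f$ under $\mu$. Hence $v=v_\mu(f)$ agrees with $v_0$ on the support, and $\|v\|_\infty\le\kappa$ by Lemma 1. With $r=f-v$ and $\psi=e^u-1$, the first-order condition reads

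$$Q[(r+\psi r_+)h]=0\qquad\text{for all }h\in\mathcal L.\tag{5}$$

Put $k=ue^u-e^u+1\ge0$ and $G=Q[kr_+]$. Taking $h=u$ in (5) gives

$$Q[\psi r]=Q[\psi r-u(r+\psi r_+)]=-Q[kr_+]-Q[(e^u-1-u)r_-]\le-G.\tag{6}$$

Next take $h=v-v_Q(f)$, so that $\|h\|_\infty\le2\kappa$ and $r+h=f-v_Q(f)$. Since $Q[(r+h)h]=0$, equation (5) yields

$$Qh^2=Q[\psi r_+h].\tag{7}$$

As a function of $\psi$, the quantity $k=(1+\psi)\log(1+\psi)-\psi$ vanishes at $0$ together with its derivative, and its second derivative is $1/(1+\psi)$. Thus $\psi^2\le6k$ when $u\le1$. By convexity, $\psi\le(e-1)k\le2k$ when $u>1$. Using $r_+\le2\kappa$, we obtain

$$\psi r_+h\le\tfrac12h^2+\tfrac12\psi^2r_+^2\le\tfrac12h^2+6\kappa kr_+\quad(u\le1),\qquad\psi r_+h\le4\kappa kr_+\quad(u>1).$$

Inserting these bounds in (7) gives $Qh^2\le12\kappa G$. By (6) and the hypothesis,

$$(\widehat P-Q)(f-v_Q(f))=Q[\psi r]+(\widehat P-Q)h\le-G+\sqrt{12\alpha\kappa G}+2\alpha\kappa\le5\alpha\kappa.$$

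The same argument applied to $-f$ and $-v_Q(f)$ gives the other side. ∎

### Proof of Theorem 1

Both claims are trivial if $\eta>1$, so assume $\eta\le1$. Let $Q=n^{-1}\sum_i\Phi(Z'_i)\delta_{Z_i'}$ be the ideally weighted empirical measure. Put $\Delta=Q-P$, and let $\|\cdot\|_2$ be the $L^2(P)$ seminorm.

**Lemma 3.** *With probability at least $1-\delta$, the following hold for all $v,h\in\mathcal L$ and $f\in\mathcal F$.*

*(a) $|\Delta(vh)|\le C\|v\|_\infty(\sqrt\eta\,\|h\|_2+\eta\|h\|_\infty)$.*

*(b) $|\Delta(fh)|\le C((\rho+\sqrt\eta)\|h\|_2+\eta\|h\|_\infty)$.*

*(c) $|\Delta(f-v_P(f))|\le C(\rho+\kappa\eta)$.*

*(d) If $h(S_i')\le0$ for all $i$, then $Ph\le C\eta\|h\|_\infty$.*

*Proof.* We give each statement failure probability $\delta/4$. Recall that the unit ball of a $D$-dimensional normed space has an $\epsilon$-net with at most $(1+2/\epsilon)^D$ points.

(a) For a fixed bounded $g$ we have $P'[\Phi^2g^2]\le B\|g\|_2^2$. Bernstein's inequality gives, with probability at least $1-2e^{-x}$,

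$$|\Delta g|\le C\big(\sqrt{Bx/n}\,\|g\|_2+(Bx/n)\|g\|_\infty\big).\tag{8}$$

Apply this to $g=vh$ with $x=C(D+\log(1/\delta))$. Let $v$ and $h$ range over $1/4$-nets of the unit balls of $\|\cdot\|_\infty$ and $\sqrt\eta\|\cdot\|_2+\eta\|\cdot\|_\infty$ respectively. The norm of a bilinear form is at most twice its largest absolute value on such nets, which proves (a).

(b) Fix $h$. The uniform entropy bound for VC classes, with envelope $\Phi|h|$, gives

$$\mathbb E\sup_{f\in\mathcal F}|\Delta(fh)|\le C\sqrt{BV/n}\,\|h\|_2\tag{9}$$

(van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). By Bousquet's inequality (Boucheron et al., 2013, Theorem 12.5), with probability at least $1-e^{-x}$ the supremum is at most twice its mean plus the right side of (8) for $g=h$. The supremum is a seminorm in $h$. A union bound over a $1/2$-net of the unit ball of the norm on the right of (b) proves the claim.

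(c) The preceding argument with $h=1$ and $x=\log(8/\delta)$ gives $\sup_f|\Delta f|\le C(\rho+\eta)$. It remains to bound $\Delta$ on $T=\{v_P(f):f\in\mathcal F\}\cup\{0\}$.

By (8), an increment of $\Delta$ exceeds $\sqrt x\,d_2+x\,d_1$ with probability at most $2e^{-x}$, where $d_2=C\sqrt{B/n}\,\|\cdot\|_2$ and $d_1=C(B/n)\|\cdot\|_\infty$. Write $N$ for covering numbers. Chaining for such processes (Dirksen, 2015, Theorem 3.5) bounds $\sup_T|\Delta v|$, with probability at least $1-e^{-x}$ for $x\ge1$, by a constant times

$$\int_0^\infty\sqrt{\log N(T,d_2,\epsilon)}\,d\epsilon+\int_0^\infty\log N(T,d_1,\epsilon)\,d\epsilon+\sqrt x\,\mathrm{diam}_{d_2}T+x\,\mathrm{diam}_{d_1}T.$$

The map $f\mapsto v_P(f)$ is a contraction in $L^2(P)$, so the first integral is at most $C\sqrt{BV/n}$. By Lemma 1, $T$ lies in the ball of radius $\kappa$ of $(\mathcal L,\|\cdot\|_\infty)$, so the second is at most $CB\kappa D/n$. For $x=\log(8/\delta)$, the last two terms are at most $C(\rho+\kappa\eta)$.

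(d) For $j\ge1$, take a $2^{-j-1}$-net of the unit ball of $\|\cdot\|_\infty$ with at most $e^{3jD}$ points. The sample misses a set of $P$-mass greater than $Cj\eta$ with probability at most $e^{-Cj\eta n/B}$. By a union bound, for all $j$ and all $h'$ in the $j$-th net, the set $\{h'>2^{-j-1}\}$ either meets the sample or has $P$-mass at most $Cj\eta$.

Let $\|h\|_\infty\le1$ with $h\le0$ on the sample, and let $h'$ approximate $h$ in the $j$-th net. Then $\{h'>2^{-j-1}\}$ misses the sample and contains $\{h>2^{-j}\}$. Therefore

$$Ph\le\sum_{j\ge1}2^{1-j}P(h>2^{-j})\le C\eta.\qquad∎$$

We now work on the event of Lemma 3.

*Part (i).* By the minimax theorem,

$$\min_{w\in W_n}\iota(w)=\max_{\|h\|_\infty\le1}\big(Ph-\max_ih(S_i')\big).$$

Apply (d) to $h-\max_ih(S_i')\in\mathcal L$, and use $1/n\le\eta$.

*Part (ii).* Taking $v=h$ and then $v=1$ in (a) gives, for all $h\in\mathcal L$,

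$$\|h\|_2^2\le2Qh^2+C\eta\|h\|_\infty^2,\qquad|\Delta h|\le C\big(\sqrt{\eta\,Qh^2}+\eta\|h\|_\infty\big).\tag{10}$$

Let $w$ be log-linear and $\widehat P=\widehat P_w$. By (2), $\widehat P=e^uQ$ for some $u\in\mathcal L$. Since $\widehat P-Q=(\widehat P-P)-\Delta$, the hypothesis of Lemma 2 holds with $\alpha=C\eta+\iota(w)$.

For $f\in\mathcal F$, put $h=v_Q(f)-v_P(f)$ and decompose

$$(\widehat P-P)f=(\widehat P-Q)(f-v_Q(f))+(\widehat P-P)v_Q(f)+\Delta(f-v_P(f))-\Delta h.$$

In absolute value, the first three terms are at most $5\kappa\alpha$, $\kappa\,\iota(w)$ and $C(\rho+\kappa\eta)$, by Lemmas 2, 1 and 3(c) respectively.

For the last term, we have $\|h\|_\infty\le2\kappa$. The two orthogonality relations, followed by (a) and (b), give

$$Qh^2=\Delta[(f-v_P(f))h]\le C(\rho+\kappa\sqrt\eta)\|h\|_2+C\kappa^2\eta.$$

With (10), this implies $\|h\|_2\le C(\rho+\kappa\sqrt\eta)$. Then (a) gives $|\Delta h|\le C(\sqrt\eta\,\rho+\kappa\eta)\le C(\rho+\kappa\eta)$, which proves (ii).

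Finally, the excess risk of a minimizer is at most twice the uniform deviation. ∎

### Proof of Theorem 2

The weights (3) do not depend on $\delta$, so the upper bound follows by integrating the tail bound of Theorem 1.

In all our lower bounds, $X$ lies in a fixed set of $V$ points shattered by $\mathcal G$. Every classifier agrees there with a member of $\mathcal G$, so excess risks are nonnegative. Taking $P=P'$ and $S$ constant gives the classical bound $c\min\{1,\sqrt{V/n}\}$ (Anthony and Bartlett, 1999, Theorem 5.2). This suffices if $\kappa<2$.

Suppose $\kappa\ge2$, and choose $I$, $e$ and $a$ in (4) with $\|a\|_1=\kappa$. Then $e\notin I$. Also $\sum_sa_s=1$, because $\mathcal L$ contains the constants. Define a probability measure on $I$ by

$$\pi(s)=\frac{|a_s|}{2\kappa}+\frac1{2D}.$$

For $0<t\le1/(8\kappa)$, consider the following laws of $S$:

$$P_0=P_0'=(1-t)\pi+t\delta_e,\qquad P_1=(1-t)\pi+ta,\qquad P_1'=\pi.\tag{11}$$

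By (4), $P_0$ and $P_1$ have the same averages on $\mathcal L$. The first pair has $\Phi=1$. For the second, $P_1/\pi\in[5/8,5/4]$, and $\log(P_1/\pi)$ extends to an element of $\mathcal L$ because $I$ is a basis. Both pairs thus belong to the model.

Let $X$ equal a fixed point $x_0$ of the shattered set. Put $\sigma=\operatorname{sign}(a)$ on $I$ and $\sigma(e)=0$, so that $P_1\sigma-P_0\sigma=t\kappa$. Under all four laws, let

$$\mathbb E[Y\mid S=s]=\tfrac12\big(\sigma(s)-\tfrac12(P_0\sigma+P_1\sigma)\big).$$

Then $P_1Y=-P_0Y=t\kappa/4$, and predicting the wrong sign at $x_0$ costs $t\kappa/4$.

The laws of the two training samples are within total variation distance $nt$. For $t=1/(8\max\{\kappa,n\})$, any rule therefore errs with probability at least $7/16$ under one of the pairs. This gives the bound $c\min\{1,\kappa/n\}$. ∎

### Proof of Theorem 3

The upper bound is Theorem 2 with $\kappa=D=2K-1$. We first prove the lower bound for $B=2$. By Theorem 2, it suffices to obtain $c\min\{1,K^2/(n\log K)\}$ for $K$ larger than a universal constant. Set

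$$k=\Big\lfloor\frac{K-1}2\Big\rfloor,\quad L=\lceil\log(20k)\rceil,\quad T=1+2L^2,\quad p=\min\Big\{\frac1{12k^2},\frac1{1000\,nL}\Big\},\quad q=\frac{1-kp}{3k}.$$

**The distributions.** Use rows $r_1,\dots,r_k,r'_1,\dots,r_k'$ and columns $c_0,\dots,c_k,c_1',\dots,c_k'$. The unknown parameters are $\xi_i\in\{-1,+1\}$ and $t_i\in[1,T]$, for $1\le i\le k$.

Let $e_i=(r_i',c_0)$ if $\xi_i=1$, and $e_i=(r'_i,c_k)$ otherwise. Put $\varphi=\frac p2\sum_i\xi_i$, so that $|\varphi|\le q/6$. Take $X=x_0$, and define $P$, a measure $\nu$ and the labels as follows.

| Cell | Mass under $P$ | Mass under $\nu$ | Label |
|---|---|---|---|
| $(r_i,c_{i-1})$ | $q-\varphi$ | $q$ | $-1$ |
| $(r_i,c_i)$ | $q+\varphi$ | $q$ | $+1$ |
| $(r'_i,c'_i)$ | $q$ | $q$ | fair coin |
| $e_i$ | $p$ | $pt_i$ | fair coin |

The total mass $|\nu|$ lies in $[1,1+T/(12k)]$, which is contained in $[1,3/2]$ for large $K$. Let $P'=\nu/|\nu|$. Then $\Phi\le\frac32\cdot\frac76<2$. The support is a tree, so $\log\Phi$ extends to an element of $\mathcal L_{2,K}$.

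The margins of $P$ do not depend on the parameters. Indeed, $c_0$ and $c_k$ each have mass $q+kp/2$, the other vertices of the path have mass $2q$, and $r_i'$ and $c_i'$ have masses $q+p$ and $q$. On the other hand,

$$PY=2k\varphi=kp\sum_i\xi_i.\tag{12}$$

**The priors.** Map $[-1,1]$ affinely onto $[1,T]$, and let $y_0,\dots,y_L$ be the images of the extremal points of the Chebyshev polynomial of degree $L$. Let $\beta_j$ be the Lagrange coefficients such that $\sum_j\beta_jg(y_j)=g(0)$ for all polynomials $g$ of degree at most $L$. Their signs alternate. Taking for $g$ the transported Chebyshev polynomial gives

$$A:=\sum_j|\beta_j|=\cosh\big(L\operatorname{arccosh}(1+L^{-2})\big)\le\cosh\sqrt2<3.$$

Under hypothesis $\vartheta\in\{-1,+1\}$, draw the pairs $(t_i,\xi_i)$ independently, equal to $(y_j,\vartheta\operatorname{sign}\beta_j)$ with probability $|\beta_j|/A$. Then

$$\vartheta\,\mathbb E_\vartheta\xi_i=1/A\ge1/3,\qquad\mathbb E_\vartheta[\xi_it_i^l]=0\quad(1\le l\le L).\tag{13}$$

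**Indistinguishability.** Suppose that we observe a Poisson process with intensity $20n\nu$, together with the labels. Outside the cells $e_i$, the observations are independent of the parameters. For each $i$ we see a Poisson count with mean $bt_i$, where $b=20np$, and we see $\xi_i$ if this count is positive. These observations are independent across $i$ under either prior.

The choice of $p$ ensures $2bT\le L/e^2$. Expanding the exponential and using (13), the total variation distance between the two hypotheses for one index $i$ is

$$\sum_{j\ge1}\Big|\mathbb E_{+1}\Big[\xi_i\,e^{-bt_i}\frac{(bt_i)^j}{j!}\Big]\Big|\le\sum_{l>L}\frac{(2bT)^l}{l!}\le\sum_{l>L}e^{-l}\le\frac1{20k}.$$

For uniform $\vartheta$, every test of $\vartheta$ therefore errs with probability at least $19/40$.

By Chebyshev's inequality, the process has fewer than $n$ points with probability at most $1/16$. Otherwise, given the parameters, $n$ of its points chosen at random form an i.i.d. sample from $P'$. Hence every learner satisfies $\mathbb P(\widehat g(x_0)\ne\vartheta)\ge19/40-1/16>0.4$.

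Also $\mathbb P(\vartheta\sum_i\xi_i<k/6)\le36/k\le0.1$ for large $K$. By (12), the excess risk is at least $k^2p/6$ with probability at least $0.3$. This proves the case $B=2$.

**Dependence on $B$.** This step applies to any number of margins. Take a hard family with $\Phi\le2$ on $K-1$ categories. Let $P_*$ be the law with $S=(K,\dots,K)$, $X=x_0$ and a fair label, and put

$$\bar P=\tfrac12(P+P_*),\qquad\bar P'=B^{-1}P'+(1-B^{-1})P_*.$$

The new cell uses only new categories, so this pair is log-linear, and its importance function is at most $B$. The margins of $\bar P$ are determined by those of $P$. Excess risks under $\bar P$ are half those under $P$.

Among $n$ draws from $\bar P'$, at most $n'=\lceil2n/B\rceil$ come from $P'$ with probability at least $1/2$. The sample conditioned on this event can be simulated from $n'$ draws from $P'$. Since excess risks are nonnegative, a learner with worst-case risk $R$ on the new family gives a learner with risk at most $4R$ on the old family at sample size $n'$. The bound for $B=2$, applied with $n'$ and $K-1$, completes the proof. When $K=2$, the term $\sqrt{V/n'}$ alone suffices. ∎

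### Proof of Theorem 4

The indicators of all categories of the first variable, together with those of $K-1$ categories of each other variable, form a linear basis of $\mathcal L_{m,K}$. In these coordinates, every cell is a $0$-$1$ vector with at most $m$ ones. By Cramer's rule, each coefficient in (4) is a ratio of two integer determinants. Hadamard's inequality then gives

$$\kappa\le D\,m^{D/2}.\tag{14}$$

(i) Here $D=3K-2$, so (14) gives $\kappa D\le C\,6^K$, and the upper bound follows from Theorem 2.

For the lower bound, label the categories $0,\dots,K-1$ and write $h(i,j,l)=a_i+b_j+c_l$ with $a_0=c_0=0$. Consider the $3K-2$ cells

$$(0,0,0),\quad(0,1,0),\quad(i,i,0),\ (0,i,i)\ \ (1\le i\le K-1),\quad(i,i+1,i)\ \ (1\le i\le K-2).$$

The values of $h$ on these cells determine $b_0,b_1,a_1,c_1,b_2,\dots$ in turn, so the cells form a basis.

Prescribe the value $1$ at $(0,1,0)$ and $0$ at the others. Then $b_0=0$, $b_1=1$, $a_i=c_i=-b_i$ and $b_{i+1}=2b_i$ for $i\ge1$. Thus $h(K-1,0,K-1)=-2^{K-1}$, and $\kappa\ge2^{K-1}$. Theorem 2 and the last step of the proof of Theorem 3 give the lower bound.

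Every basis meets every category, since otherwise the indicator of that category would vanish on it. Under each law in (11), every category therefore has probability at least $5/(16D)\ge1/(12K)$. This proves the additional claim.

(ii) Here $\mathcal L_{m,2}$ is the space of affine functions on $\{0,1\}^m$, and (14) gives $\kappa\le m^{(1/2+o(1))m}$.

Alon and Vũ (1997) proved that there are invertible $m\times m$ matrices $M$ with entries in $\{0,1\}$ such that $|(M^{-1})_{ij}|=m^{(1/2+o(1))m}$ for some $i,j$. The origin and the rows of $M$ form a basis. The linear function whose coefficients are the $j$-th column of $M^{-1}$ takes values in $\{0,1\}$ on this basis, and equals $(M^{-1})_{ij}$ at the $i$-th unit vector. This gives the matching lower bound on $\kappa$. The sample complexity follows from Theorem 2. ∎

### Proof of Proposition 1

By (9) and the proof of Lemma 3(c), it suffices to bound the total variation norm $\|\widehat P-Q\|_1$.

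(i) The class $\mathcal A=\{\{h>0\}:h\in\mathcal L\}$ has VC dimension at most $D$. Let $P_n$ be the empirical law of the additional draws. Among all weights $w_i=e^{\lambda(S_i')}$ with $\lambda\in\mathcal L$, minimize $\max_{A\in\mathcal A}|\widehat P_w(A)-P_n(A)|$ to within $1/n$.

The measure $Q$ is one of the candidates, and both $\{\lambda>\lambda^*\}$ and $\{\lambda<\lambda^*\}$ belong to $\mathcal A$. Hence

$$\|\widehat P-Q\|_1\le4\max_{A\in\mathcal A}|Q(A)-P_n(A)|+2/n.$$

By (9), applied to $\mathcal A$ for each of the two samples, the expectation is at most $C\sqrt{BD/n}$.

(ii) Assume $\eta\le1$ and work on the event of Lemma 3. For large $C_0$, the program is strictly feasible by Theorem 1(i).

The Lagrange conditions give $\log\widehat w_i=\gamma-\sum_j\mu_jh_j(S_i')$, where $\mu_j\ge0$, $\|h_j\|_\infty\le1$ and $(\widehat P-P)h_j=\tau$. Let $M=\sum_j\mu_j$. The weights average to one, so $|\gamma|\le M$. Thus $\widehat P=e^uQ$ with

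$$\|u\|_\infty\le2M+\Lambda,\qquad(\widehat P-P)u\le\tau(\Lambda-M).$$

Put $J=Q[(e^u-1)u]$. Since $|e^u-1|\ge|u|/(1+|u|)$, we have $Qu^2\le(1+\|u\|_\infty)J$. By (10),

$$J=(\widehat P-P)u-\Delta u\le\tau(\Lambda-M)+J/2+C\eta(1+2M+\Lambda).$$

For large $C_0$, the terms in $M$ have a nonpositive sum, so $J\le C(1+\Lambda)\eta$. By the Cauchy–Schwarz inequality,

$$\|\widehat P-Q\|_1^2\le J\,Q[(e^u-1)/u]\le J\,(Q1+1)\le CJ.\qquad∎$$

## Appendix - Inaccurate Aggregate Information

Suppose that the learner is given a linear form $b$ on $\mathcal L$ with $|b(h)-Ph|\le\zeta\|h\|_\infty$ for all $h$, and solves (3) with $b(h)$ in place of $Ph$. The computed and true imbalances differ by at most $\zeta$. The resulting weights are log-linear, and on the event of Theorem 1 their true imbalance is at most $C\eta+2\zeta$. The excess risk is then at most

$$C(\rho+\kappa\eta+\kappa\zeta).$$

When $\kappa\ge2$, the last term cannot be improved. In (11), take $t=\min\{\zeta/2,1/(8\kappa)\}$ and compare the pairs $(\pi,\pi)$ and $(P_1,\pi)$. They have the same training distribution. The form $b(h)=P_1h$ is admissible for both, because $|P_1h-\pi h|=t|h(e)-\pi h|\le\zeta\|h\|_\infty$. Moreover $P_1\sigma-\pi\sigma\ge t(\kappa-1)\ge t\kappa/2$.

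Center the labels between these two test distributions, as in the proof of Theorem 2. Every learner then has worst-case excess risk at least $c\min\{1,\kappa\zeta\}$, whatever the sample size.
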